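\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathsf{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\cE{\mathcal{E}}
\def\cO{\mathcal{O}}
\def\dn{\downarrow}
\def\up{\uparrow}
\numberwithin{equation}{section}

\title[Singular Control with Controlled Drift and Volatility]{Singular Control of One-Dimensional Reflected Diffusions with Controlled Drift and Volatility: A Formula for the Value and a Sharp Bound on the Number of Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A decision maker chooses the drift and the volatility of a one-dimensional diffusion, pushes it up or down at state-dependent prices, and may stop it. We solve the discounted problem without convexity, monotonicity or sign conditions. We assume a compact state interval and action set, continuous coefficients and prices, an upper semicontinuous stopping reward, positive volatility, and a positive spread between the prices. The value function is obtained in three steps from the solutions of the Hamilton--Jacobi--Bellman equation without singular control: a maximization over pairs of barriers, the integration of two scalar first-order equations, and a generalized concave envelope. We construct an optimal strategy in the weak formulation. For $C^1$ prices, the numbers of upper and lower reflecting barriers are at most the numbers of peaks of two explicit functions, and these bounds are sharp. A limiting form of the value formula covers unbounded action sets, vanishing volatility, touching prices, and unbounded intervals (over strategies with bounded state), provided that nondegenerate actions are dense and the variance is locally Lipschitz.
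\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60J60, 60G40, 49L20, 34B15.

\section{Introduction}

A reflected diffusion that is worth controlling can often be influenced in more than one way. An insurer pays dividends and raises capital, but also buys reinsurance, which changes the drift and the volatility of its surplus (\cite{CTZ}, \cite{HT}). A firm chooses among technologies of different riskiness \cite{RS}. The manager of a queue rejects customers and also sets the service rate \cite{AHS}. There may in addition be an option to terminate the activity \cite{DZ}.

In this paper we study a time-homogeneous problem with all these features. The state lives in an interval $I$ and follows
$$dX_t=\mu(X_t,c_t)dt+\sigma(X_t,c_t)dB_t+dL_t-dD_t .$$
The controller chooses a process $c$ with values in an action set $C$, two nondecreasing processes $L$ and $D$, and a stopping time $\tau$. The value function is
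\begin{equation}\label{intro}
V(x)=\sup\E\bigg[\int_0^\tau e^{-rt}\Big(f(X_t,c_t)dt+\eta(X_t)\circ dD_t-\kappa(X_t)\circ dL_t\Big)+e^{-r\tau}g(X_\tau)\bigg].
\end{equation}

Our starting point is the work of Ferrari \cite{Ferrari}. There $I=[0,\infty)$, there is a single action, no running reward and no stopping, and $L$ acts only at zero. The problem is solved for three sign patterns of
\begin{equation}\label{sign}
\tfrac12\sigma^2\eta''+(\mu+\sigma\sigma')\eta'-(r-\mu')\eta ,
\end{equation}
each time by guessing the form of the optimal policy. Two questions arise. What is the solution when there is no sign pattern to guide a guess? And what takes the place of \eqref{sign} when the coefficients are controlled? The two are linked: we shall see that a choice among $k$ actions, each of which alone produces one inaction interval, can produce $2k-1$ of them.

We answer both questions when $I=[0,\ell]$, $C$ is compact, $\mu,\sigma,f,\eta,\kappa$ are continuous, $g$ is upper semicontinuous, $\sigma>0$ and $\eta<\kappa$. Call $h$ \emph{harmonic} if it solves the nonlinear ordinary differential equation
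\begin{equation}\label{introODE}
\max_{c\in C}\big\{\tfrac12\sigma^2(x,c)h''+\mu(x,c)h'-rh+f(x,c)\big\}=0 .
\end{equation}
This equation involves neither the prices nor the stopping reward, and it has no free boundary. Theorem \ref{thm:main} computes $V$ from its solutions as follows.
\begin{itemize}
\item[\textbf{(1)}] For $a<b$ let $v_{a,b}$ be the harmonic function with slopes $\kappa(a)$ at $a$ and $\eta(b)$ at $b$. Set $G(x)=g(x)\vee\max_{a\le x\le b}v_{a,b}(x)$.
\item[\textbf{(2)}] From every point of the graph of $G$, solve to the right the first-order equation
$$u'(x)=\max_{b\ge x}\big\{h'(x):\ h\text{ harmonic},\ h(x)=u(x),\ h'(b)=\eta(b)\big\},$$
and solve its mirror image, which involves $\kappa$, to the left. Let $M$ be the upper envelope of these solutions.
\item[\textbf{(3)}] Then $V(x)$ is the largest value at $x$ of a harmonic function that agrees with $M$ at the endpoints of an interval containing $x$.
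\end{itemize}
No step has to be repeated. Read backwards, the steps describe an optimal strategy: use only the regular control until the state leaves an interval, then push in one direction only, and finally stop or reflect forever between two barriers. The second phase may pass through infinitely many barriers.

For the second question, suppose also that the prices are $C^1$, and set
$$\gamma^\dn(x)=\frac1r\max_{c\in C}\big\{\tfrac12\sigma^2(x,c)\eta'(x)+\mu(x,c)\eta(x)+f(x,c)\big\}-\int_0^x\eta(y)dy .$$
Define $\gamma^\up$ in the same way with $\kappa$ in place of $\eta$. If these functions have $n^\dn$ and $n^\up$ peaks, there are at most $n^\dn$ upper and $n^\up$ lower reflecting barriers. Without stopping, the inaction region has at most $n^\dn+n^\up-1$ components (Theorem \ref{thm:count}). These bounds are attained for all finite $n^\dn,n^\up$ (Proposition \ref{prop:sharp}). For a single action and $f=0$, the derivative of $r\gamma^\dn$ is \eqref{sign}, and all three cases of \cite{Ferrari} have $n^\dn=1$.

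Theorem \ref{thm:deg} extends the formula for the value to arbitrary intervals, noncompact action sets, $\eta\le\kappa$ and $\sigma\ge0$. It requires nondegenerate actions to be dense and $\sigma^2$ to be locally Lipschitz in the state, and it concerns strategies that keep the state in a compact set. In that generality we obtain a maximizing sequence, and we do not claim that an optimal strategy exists.

Most solved problems with uncontrolled coefficients rest on a monotonicity or unimodality condition; see \cite{Alvarez}, \cite{Ferrari}, \cite{SLG}, and \cite{Matomaki} for two-sided control. Bayraktar and Egami \cite{BE} give a geometric treatment of a class of monotone follower problems. Saarinen \cite{Saarinen} characterizes the optimality of one barrier for a unit marginal reward. Jonsson \cite{Jonsson} exhibits, with numerically computed thresholds, a reflected Brownian motion that calls for two upper barriers, and multibarrier strategies for state-dependent rewards are studied in \cite{JMP}. With controlled coefficients, explicit solutions are known for particular models, as in \cite{CTZ}, \cite{HT} and \cite{RS}. General existence theorems such as that of \cite{HS} do not identify the solution.

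Several of our ideas have predecessors. Step (3) is a nonlinear version of the concave majorant of optimal stopping \cite{DK}, with concavity understood in the sense of Beckenbach \cite{Beckenbach}; for regular control combined with stopping, see \cite{KSu}. Step (2) is a continuous counterpart of the band-by-band constructions for risk processes with negative jumps (\cite{APP}, \cite{AM}). First-order equations along a running extremum are familiar from \cite{Peskir}. The three phases resemble the deterministic picture of monotone paths that leave an indifference point and approach a steady state (\cite{Hartl}, \cite{Skiba}).

Our contribution is thus threefold: (i) a formula for the value, and an optimal strategy, when drift and volatility are controlled together with two-sided singular control and stopping; (ii) the extension of the formula to degenerate and unbounded controls; (iii) a sharp bound on the number of barriers that can be read off the data. We know of no earlier solution of this combined problem without structural assumptions.

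Section \ref{sec:problem} formulates the problem and Section \ref{sec:solve} solves it. Section \ref{sec:count} counts the barriers and treats the case of finitely many actions. A verification lemma is proved in the appendix.

\section{Problem formulation}\label{sec:problem}

\subsection{The Probabilistic Setting}

Let $I\subset\R$ be an interval with nonempty interior, and let $C$ be a nonempty separable metric space. Let $\mu:I\times C\to\R$ and $\sigma:I\times C\to[0,\infty)$ be continuous. Since an irregular feedback volatility need not give a strong solution \cite{Barlow}, we use the weak formulation.

A \emph{strategy} from $x\in I$ consists of a filtered probability space satisfying the usual conditions and carrying the following objects:
\begin{itemize}
\item a Brownian motion $B$, a progressive $C$-valued process $c$, and a stopping time $\tau\le\infty$;
\item adapted nondecreasing c\`adl\`ag processes $L$ and $D$ without common jumps, with $L_{0-}=D_{0-}=0$;
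\item an adapted c\`adl\`ag process $X$, with $X_{0-}=x$, that stays in a nonrandom compact subinterval of $I$ and satisfies
\end{itemize}
\begin{equation}\label{state}
X_t=x+\int_0^t\mu(X_s,c_s)ds+\int_0^t\sigma(X_s,c_s)dB_s+L_t-D_t,\qquad t\le\tau,\ t<\infty .
\end{equation}
The existence of the integrals is part of the definition. Reflection at an endpoint of $I$ is included in $L$ or $D$, and is therefore priced like any other push.

\subsection{The Control Problem}

Let $r>0$, let $f:I\times C\to\R$ be continuous, and let $\eta\le\kappa$ be continuous functions on $I$. Let $g:I\to[-\infty,\infty)$ be upper semicontinuous; the choice $g\equiv-\infty$ rules out stopping. As in \cite{Ferrari} and \cite{Zhu}, a jump is priced along the interval that it crosses:
$$\int_0^\tau e^{-rt}\eta(X_t)\circ dD_t:=\int_0^\tau e^{-rt}\eta(X_t)dD^{\rm cont}_t+\sum_{0\le t\le\tau}e^{-rt}\int_0^{\Delta D_t}\eta(X_{t-}-z)dz .$$
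Here $D^{\rm cont}$ is the continuous part of $D$. The integral against $L$ is defined likewise, with $\kappa(X_{t-}+z)$ in the last term.

A strategy is \emph{admissible} if
\begin{equation}\label{adm}
\E\bigg[\int_0^\tau e^{-rt}|f(X_t,c_t)|dt+\int_{[0,\tau]}e^{-rt}d(L_t+D_t)\bigg]<\infty .
\end{equation}
Write
$$R_t:=\int_0^te^{-rs}\Big(f(X_s,c_s)ds+\eta(X_s)\circ dD_s-\kappa(X_s)\circ dL_s\Big)$$
for the reward collected up to time $t$. The \emph{payoff} of an admissible strategy is
$$\E\big[R_\tau+e^{-r\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big]\in[-\infty,\infty),$$
and $V(x)$ is the supremum of the payoffs of admissible strategies from $x$.

The next assumption is in force everywhere except in Section \ref{sec:deg} and in the appendix.

\begin{assumption}\label{ass:main}
$I=[0,\ell]$, the set $C$ is compact, $\sigma>0$ on $I\times C$, and $\eta<\kappa$ on $I$.
\end{assumption}

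The substitution $x\mapsto\ell-x$ gives a problem of the same kind, with $(\mu,\eta,\kappa,L,D)$ replaced by $(-\mu,-\kappa,-\eta,D,L)$. Every statement below therefore has a \emph{mirror image}, which we use without separate proof.

\section{Solving the Problem}\label{sec:solve}

Set
$$F(x,v,p):=\min_{c\in C}\frac{2}{\sigma^2(x,c)}\big(rv-\mu(x,c)p-f(x,c)\big).$$
This function is continuous, and Lipschitz in $(v,p)$ uniformly in $x$. It increases in $v$ at rate at least $2r/\max\sigma^2$. Moreover,
\begin{equation}\label{signF}
\max_{c\in C}\big\{\tfrac12\sigma^2(x,c)q+\mu(x,c)p-rv+f(x,c)\big\}\quad\text{has the sign of}\quad q-F(x,v,p).
\end{equation}
Here and below, zero counts as a sign of its own. Thus the harmonic functions are the $C^2$ solutions of $h''=F(\cdot,h,h')$. Each extends uniquely to $I$, and it is determined by its value and slope at one point. The dependence on these data is Lipschitz, and it is jointly continuous in the data and the point.

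A Lipschitz function $u$ on an interval is \emph{superharmonic} if $u''\le F(\cdot,u,u')$ in the sense of distributions. It is then semiconcave, so it has one-sided derivatives with $u'_+\le u'_-$. A \emph{supersolution} is a superharmonic function on $I$ such that $u\ge g$ and $\eta\le u'\le\kappa$ a.e. By \eqref{signF} and Lemma \ref{lem:ver} in the appendix,
\begin{equation}\label{ver}
V\le u\quad\text{for every supersolution }u.
\end{equation}
We shall build a supersolution and then a strategy that earns it.

\subsection{Harmonic Functions}

\begin{lemma}\label{lem:comp}
There is $\delta>0$ with the following property. Let $h$ be harmonic and $u$ superharmonic on $[x,y]\subset I$, and put $w=h-u$.
\begin{itemize}
\item[(i)] If $w(x)\ge0$ and $w'_+(x)\ge0$, then $w'_-(z)\ge\delta\big(w'_+(x)+(z-x)w(x)\big)$ for $z\in(x,y]$. In particular, $w$ is nonnegative and nondecreasing.
\item[(ii)] If $w(x)\le0$ and $w(y)\le0$, then $w\le0$ on $[x,y]$.
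\end{itemize}
\end{lemma}

\begin{proof}
The properties of $F$ give $w''\ge\rho w+\lambda w'$, with measurable $\rho$ and $\lambda$. The functions $\rho$, $1/\rho>0$ and $|\lambda|$ are bounded by constants that depend only on the data. With $e(z)=\exp(-\int_x^z\lambda)$ we obtain
\begin{equation}\label{volterra}
e(z)w'_-(z)\ge w'_+(x)+\int_x^ze(s)\rho(s)w(s)ds .
\end{equation}
Under the hypotheses of (i), a second integration shows that the negative part of $w$ satisfies $w^-(z)\le K\int_x^zw^-$ for some constant $K$. Hence $w\ge0$ by Gronwall's lemma. By \eqref{volterra}, $w$ is then nondecreasing. Inserting $w\ge w(x)$ in \eqref{volterra} proves (i).

If (ii) failed, there would be a point $z\in(x,y)$ with $w(z)>0$ and $w'(z)>0$. Then (i) would give $w(y)>0$.
\end{proof}

Let $x<y$, and fix one of $h(x)$ and $h'(x)$. By part (i), each of $h(y)$ and $h'(y)$ is an increasing homeomorphism of $\R$ as a function of the other datum at $x$. Consequently, \emph{there is exactly one harmonic function with a prescribed value or slope at each of two distinct points.}

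\begin{lemma}\label{lem:block}
Let $h$ be harmonic, $a<b$ and $x\in[a,b]$. There are a Borel map $c_h:I\to C$ and an admissible strategy from $x$, with $\tau=\infty$ and $c_t=c_h(X_t)$, such that $X$ stays in $[a,b]$ and $L$, $D$ are continuous and increase only at $a$, $b$, respectively. For every stopping time $\zeta\le\infty$,
\begin{equation}\label{block}
h(x)=\E\bigg[\int_0^\zeta e^{-rt}\big(f(X_t,c_t)dt+h'(b)dD_t-h'(a)dL_t\big)+e^{-r\zeta}h(X_\zeta)\bigg].
\end{equation}
If $\zeta$ is the hitting time of $a$, then $\E[\zeta+D_\zeta]\le K(b-a)$, where $K$ depends only on $\mu$, $\sigma$ and $\ell$.
\end{lemma}

\begin{proof}
Let $c_h(y)$ be a Borel selection of minimizers in $F(y,h(y),h'(y))$. The resulting coefficients are bounded and Borel, and the volatility is bounded away from zero. A weak solution reflected at $a$ and $b$ is obtained from doubly reflected Brownian motion by a change of time and scale, as in \cite[Section 5.5]{KS}. It\^o's formula for $(2y-a-b)^2$ gives \eqref{adm}, and It\^o's formula for $h$ gives \eqref{block}.

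For a large constant $\lambda$, the function $\varphi(y)=\cosh(\lambda(y-b))$ satisfies $\varphi'(b)=0$ and $\frac12\sigma^2\varphi''+\mu\varphi'\ge1$. Hence the hitting time of $a$ has $\E\zeta\le\cosh(\lambda(b-a))-1$. Taking expectations in \eqref{state} yields $\E D_\zeta\le b-a+\max|\mu|\,\E\zeta$.
\end{proof}

For $a<b$ let $v_{a,b}$ be the harmonic function with $v_{a,b}'(a)=\kappa(a)$ and $v_{a,b}'(b)=\eta(b)$. By \eqref{block} with $\zeta=\infty$, it is, on $[a,b]$, the payoff of a strategy that reflects at $a$ and $b$ forever.

\subsection{Two First-Order Equations}

For $b\ge x$, let $p_b(x,v)$ be the slope at $x$ of the harmonic function with $h(x)=v$ and $h'(b)=\eta(b)$. For $a\le x$, let $q_a(x,v)$ be the slope at $x$ of the one with $h(x)=v$ and $h'(a)=\kappa(a)$. Define
$$H^\dn(x,v):=\sup_{b\in[x,\ell]}p_b(x,v),\qquad H^\up(x,v):=\inf_{a\in[0,x]}q_a(x,v).$$
The choices $b=x$ and $a=x$ show that $H^\dn(x,v)\ge\eta(x)$ and $H^\up(x,v)\le\kappa(x)$. The arrows indicate the direction in which the state is pushed.

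\begin{lemma}\label{lem:H}
The supremum and the infimum are attained. The functions $H^\dn$ and $H^\up$ are continuous, and Lipschitz in $v$ uniformly in $x$. For every harmonic $h$,
\begin{equation}\label{key}
\begin{aligned}
h'(x)-H^\dn(x,h(x))&\quad\text{has the sign of}\quad\min_{[x,\ell]}(h'-\eta),\\
H^\up(x,h(x))-h'(x)&\quad\text{has the sign of}\quad\min_{[0,x]}(\kappa-h').
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ have value $v$ and slope $p$ at $x$, and put $m(x,v,p)=\min_{[x,\ell]}(h'-\eta)$. The function $m$ is continuous and uniformly Lipschitz in $v$. By Lemma \ref{lem:comp}(i), it increases in $p$ at rate at least $\delta$. Its unique zero $p^*(x,v)$ is therefore continuous and uniformly Lipschitz in $v$. By the same lemma, $h'(b)-\eta(b)$ has the sign of $p-p_b(x,v)$. Thus $p^*\ge p_b$ for all $b\ge x$, with equality for some $b$. Hence $p^*=H^\dn$. The statements about $H^\up$ are the mirror images.
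\end{proof}

Property \eqref{key} is the reason for introducing $H^\dn$ and $H^\up$: an inequality at one point enforces a gradient constraint on one whole side of that point. Now put
$$G_0(x):=\sup\{v_{a,b}(x):\ a\le x\le b,\ a<b\},\qquad G:=g\vee G_0 .$$

\begin{lemma}\label{lem:G}
The function $G_0$ is finite and continuous, and its supremum is attained. Moreover, $H^\up(x,v)-H^\dn(x,v)$ has the sign of $v-G_0(x)$.
\end{lemma}

\begin{proof}
Put $\Delta=H^\up-H^\dn=\min_{a\le x\le b}(q_a-p_b)$. By Lemma \ref{lem:comp}(i), $p_b(x,\cdot)$ is strictly decreasing if $b>x$, and $q_a(x,\cdot)$ is strictly increasing if $a<x$. For $a<b$, the difference $q_a-p_b$ is thus strictly increasing in $v$, and it vanishes at $v=v_{a,b}(x)$. For $a=b=x$ it equals $\kappa(x)-\eta(x)>0$. Hence $\Delta(x,v)<0$ for $v<G_0(x)$, and $\Delta(x,v)>0$ for $v>G_0(x)$.

Choose a polynomial $u$ with $\eta<u'<\kappa$. After adding a large constant, $u$ is superharmonic. By Lemma \ref{lem:comp}(i) and its mirror image, the harmonic function tangent to $u$ at $x$ satisfies $h'\ge u'$ on $[x,\ell]$ and $h'\le u'$ on $[0,x]$. By \eqref{key}, $\Delta(x,u(x))>0$. Thus $G_0\le u$.

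Since $\Delta$ is continuous, it vanishes on the graph of $G_0$. The sets $\{v<G_0(x)\}$ and $\{v>G_0(x)\}$ are therefore open, and $G_0$ is continuous. A pair $(a,b)$ that attains $\Delta(x,G_0(x))=0$ has $a<b$ and $v_{a,b}(x)=G_0(x)$.
\end{proof}

Let $\Phi^\dn(\cdot\,;a,v)$ and $\Phi^\up(\cdot\,;a,v)$ be the solutions of
\begin{equation}\label{first}
u'=H^\dn(\cdot,u)\qquad\text{and}\qquad u'=H^\up(\cdot,u)
\end{equation}
with $u(a)=v$. By Lemma \ref{lem:H}, they exist on $I$, are unique, are continuous in $(a,v)$, and increase with $v$. Define
\begin{equation}\label{defM}
M(x):=\max_{a\le x}\Phi^\dn\big(x;a,G(a)\big)\ \vee\ \max_{b\ge x}\Phi^\up\big(x;b,G(b)\big).
\end{equation}
The maxima are attained, and $M$ is bounded, because $G$ is bounded and upper semicontinuous. Clearly $M\ge G$. The next proposition shows that nothing would be gained by repeating \eqref{defM} with $M$ in place of $G$.

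\begin{proposition}\label{prop:M}
For $x\le y$ in $I$,
\begin{equation}\label{stable}
M(y)\ge\Phi^\dn\big(y;x,M(x)\big),\qquad M(x)\ge\Phi^\up\big(x;y,M(y)\big).
\end{equation}
The function $M$ is the least Lipschitz function $u\ge G$ such that
\begin{equation}\label{incl}
H^\dn(\cdot,u)\le u'\le H^\up(\cdot,u)\quad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}
The two inequalities in \eqref{stable} are mirror images, so we prove the second. Put $w=\Phi^\up(\cdot\,;y,M(y))$ and suppose that $w(x)>M(x)$. Then
\begin{equation}\label{wG}
w>G\quad\text{on }[x,\ell].
\end{equation}
Indeed, $w(b)\le G(b)$ for some $b\ge x$ would give $w(x)\le\Phi^\up(x;b,G(b))\le M(x)$.

By \eqref{wG}, $M(y)=w(y)$ exceeds the second maximum in \eqref{defM}. Hence $M(y)=u(y)$, where $u=\Phi^\dn(\cdot\,;a,G(a))$ for some $a\le y$. By \eqref{wG} and Lemma \ref{lem:G}, we have $w'=H^\up(\cdot,w)\ge H^\dn(\cdot,w)$ on $[x,y]$. Since $w(y)=u(y)$, comparison for first-order equations gives $w\le u$ on $[x,y]$. If $a\le x$, then $w(x)\le u(x)\le M(x)$. If $a>x$, then $w(a)\le u(a)=G(a)$. Both conclusions are contradictions, so \eqref{stable} holds.

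As $M$ is bounded, \eqref{stable} shows that $M$ is Lipschitz and that it satisfies \eqref{incl} wherever it is differentiable. Finally, by comparison, any Lipschitz $u\ge G$ that satisfies \eqref{incl} dominates every term in \eqref{defM}.
\end{proof}

\subsection{The Optimal Solution}

For a function $u:I\to\R$ and $\alpha<\beta$, let $h^u_{\alpha,\beta}$ be the harmonic function that agrees with $u$ at $\alpha$ and $\beta$. Define the envelope
$$(\cE u)(x):=\sup\big\{h^u_{\alpha,\beta}(x):\ \alpha\le x\le\beta,\ \alpha<\beta\big\}.$$
Note that $\cE u\ge u$, with equality at $0$ and $\ell$.

\begin{proposition}\label{prop:U}
The function $U:=\cE M$ is a supersolution, and the supremum defining it is attained.
\end{proposition}

\begin{proof}
\emph{Step 1.} Fix $x\in(0,\ell)$. We minimize $h(x)$ over the harmonic functions $h$ with $h\ge M$ on $I$. Such functions exist: by Lemma \ref{lem:comp}(i), it suffices to take $h'(0)=0$ and $h(0)$ large. Along a minimizing sequence $h(x)$ is bounded. So is $h'(x)$, because $h(0)$ and $h(\ell)$ are bounded below. Hence there is a minimizer $h_x$.

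We claim that $h_x$ touches $M$ at some $\alpha\le x$. Otherwise $h_x>M$ on $[0,x']$ for some $x'>x$. Keep the value at $x'$ and increase the slope there slightly. The new harmonic function is larger to the right of $x'$, and slightly but strictly smaller to the left. It still dominates $M$, which contradicts minimality. In the same way, $h_x$ touches $M$ at some $\beta\ge x$.

By Lemma \ref{lem:comp}(ii), $U\le h_x$ on $I$. If $\alpha<\beta$, then $h_x=h^M_{\alpha,\beta}$. If $\alpha=\beta$, then $h_x(x)=M(x)$. In both cases $U(x)=h_x(x)$, and the supremum is attained.

\emph{Step 2.} By \eqref{stable}, $h_x\ge M\ge\Phi^\dn(\cdot\,;\alpha,M(\alpha))$ on $[\alpha,\ell]$, with equality at $\alpha<\ell$. Thus $h_x'(\alpha)\ge H^\dn(\alpha,h_x(\alpha))$, and \eqref{key} gives $h_x'\ge\eta$ on $[\alpha,\ell]$. The mirror argument gives $h_x'\le\kappa$ on $[0,\beta]$. In particular,
\begin{equation}\label{slope}
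\eta(x)\le h_x'(x)\le\kappa(x).
\end{equation}

\emph{Step 3.} The values $h_x(x)$ lie between $M$ and any fixed harmonic majorant of $M$. Together with \eqref{slope}, this shows that the family $(h_x)$ is bounded in $C^2(I)$. Hence $\overline U:=\inf_xh_x$ is Lipschitz and semiconcave on $I$. By Step 1, $\overline U\ge M$, and $\overline U=U$ on $(0,\ell)$. If $\overline U(0)>M(0)$, then $h_x>M$ on $[0,x]$ for small $x$, contrary to Step 1. The same argument applies at $\ell$, so $\overline U=U$ on $I$.

The singular part of $U''$ is nonpositive by semiconcavity. At almost every $x$, the function $U$ has a second-order expansion, and it is touched from above by $h_x$. At such a point $U'(x)=h_x'(x)$ and
$$U''(x)\le h_x''(x)=F(x,U(x),U'(x)).$$
Thus $U$ is superharmonic. The gradient constraints follow from \eqref{slope}, and $U\ge M\ge g$.
\end{proof}

We next realize the solutions of \eqref{first} as payoffs. The set on which the controller has to push is only known to be closed. There may be no first barrier and no next barrier, so the strategy cannot be defined by induction.

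\begin{proposition}\label{prop:cascade}
Let $u$ solve $u'=H^\dn(\cdot,u)$, and let $0\le a<x\le\ell$. There is a strategy from $x$ with $L\equiv0$, $X_\tau=a$ and $\E[\tau+D_\tau]<\infty$, such that
\begin{equation}\label{cascade}
u(x)=\E\big[R_\tau+e^{-r\tau}u(a)\big].
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the bands.} The set $A=\{u'=\eta\}$ is closed, and it contains $\ell$ because $H^\dn(\ell,\cdot)=\eta(\ell)$. Let $z\in I$, and let $h$ be the harmonic function tangent to $u$ at $z$. By \eqref{key}, $\min_{[z,\ell]}(h'-\eta)=0$. Let $b$ be the first point of $[z,\ell]$ at which this minimum is attained. By \eqref{key} again, $h'=H^\dn(\cdot,h)$ on $[z,b]$. Hence $u=h$ on $[z,b]$, and $b=\min(A\cap[z,\ell])$.

Put $A_0=A\cap(a,x)$, and let $(\alpha_i,y_i)$ be the components of $(a,x)\setminus A$. Set $\beta_i=\min(A\cap[y_i,\ell])$. Then $\beta_i=y_i$, except possibly for a component with $y_i=x$. We have just shown that $u$ is harmonic on $[\alpha_i,\beta_i]$, with $u'(\beta_i)=\eta(\beta_i)$.

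For each $i$, apply Lemma \ref{lem:block} to this harmonic function on $[\alpha_i,\beta_i]$, starting from $y_i$. Stop at the hitting time $\zeta_i$ of $\alpha_i$, so that no upward push occurs. Realize these pieces $(X^i,c^i,D^i,B^i)$, with filtrations $(\mathcal F^i_t)$, independently on a product space. The intervals $(\alpha_i,\beta_i)$ are disjoint, so
\begin{equation}\label{sum}
\sum_i\E\big[\zeta_i+D^i_{\zeta_i}\big]\le K\ell .
\end{equation}

\emph{Step 2: the path.} We run the pieces from top to bottom. For $y\in[a,x]$ put
$$\theta(y)=\sum_{i:\,\alpha_i\ge y}\zeta_i,\qquad s_i=\theta(y_i),\qquad t_i=\theta(\alpha_i)=s_i+\zeta_i,\qquad\tau=\theta(a).$$
The intervals $[s_i,t_i)$ are disjoint subsets of $[0,\tau)$ of total length $\tau$, so they cover it up to a null set. With the clocks $T^i_t=(t-s_i)^+\wedge\zeta_i$, define
$$\Lambda_t=\mathrm{Leb}\{y\in A_0:\theta(y)\le t\},\qquad D_t=\sum_iD^i_{T^i_t}+\Lambda_t,\qquad X_t=x+\sum_i\big(X^i_{T^i_t}-y_i\big)-\Lambda_t .$$
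Both series converge uniformly and have continuous sums. A finished piece contributes $-(y_i-\alpha_i)$ to $X$, and a piece that has not started contributes zero. Therefore $X_\tau=a$, and $X_t=X^i_{t-s_i}$ on $[s_i,t_i)$. By right-continuity, $X$ stays in $I$. Set $c_t=c^i_{t-s_i}$ on $[s_i,t_i)$, and let $c_t$ be a fixed action at all other times.

Let $y\in A_0$. Before time $\theta(y)$, no piece below $y$ has started, and $\Lambda$ counts only points above $y$. From $\theta(y)$ on, all pieces above $y$ are finished, $\Lambda$ counts all of $A_0\cap[y,x)$, and the pieces below $y$ make nonpositive contributions. Hence
\begin{equation}\label{cross}
X_t\ge y\ \text{ for }t<\theta(y),\qquad X_t\le y\ \text{ for }t\ge\theta(y).
\end{equation}

\emph{Step 3: the equation.} Let $\F$ be the usual augmentation of the filtration generated by the processes $T^j$, $X^j_{T^j}$, $D^j_{T^j}$ and $B^j_{T^j}$. Each $t_i$ is a hitting time, so $\theta(y)=\sup\{t_i:\alpha_i\ge y\}$ is a stopping time (with $\sup\emptyset=0$). Thus $X$ and $D$ are adapted. The process $c$ is progressive, because each $c^i$ is a Borel function of $X^i$.

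Fix $i$, and put $\mathcal G_t=\mathcal F^i_t\vee\bigvee_{j\ne i}\mathcal F^j_\infty$. In this filtration $B^i$ is a Brownian motion and $s_i$ is known at time zero, so $T^i_t$ is a bounded stopping time. For a piece $j$ above $i$, the clock $T^j$ is $\mathcal G_0$-measurable. For a piece $j$ below $i$,
$$T^j_t=\big(t-s_i-T^i_t-(s_j-t_i)\big)^+\wedge\zeta_j ,$$
and $s_j-t_i$ is $\mathcal G_0$-measurable. All the generators of $\F$ are therefore adapted to $(\mathcal G_{T^i_t})_{t\ge0}$. It follows that $B^i_{T^i}$ is a continuous $\F$-martingale with quadratic variation $T^i$.

These martingales are orthogonal, since they move on disjoint time intervals. By \eqref{sum}, their sum $B$ converges in $L^2$ to a continuous martingale with quadratic variation $\sum_iT^i_t=t\wedge\tau$. Continued after $\tau$ by an independent Brownian motion, $B$ is a Brownian motion. Changing time in the equation for $X^i$ gives
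$$X^i_{T^i_t}-y_i=\int_0^t\mathbf 1_{[s_i,t_i)}(s)\big(\mu(X_s,c_s)ds+\sigma(X_s,c_s)dB_s\big)-D^i_{T^i_t}.$$
Summing over $i$ yields \eqref{state}. Integrability of $\tau$ and $D_\tau$ follows from \eqref{sum}.

\emph{Step 4: the payoff.} The measure $d\Lambda$ is the image of Lebesgue measure on $A_0$ under $\theta$. By \eqref{cross}, $X_{\theta(y)}\le y\le X_{\theta(y)-}$ for $y\in A_0$. Thus $X_{\theta(y)}=y$ unless $\theta(y)$ is a jump time. At a jump time $t$, the set $\{y\in A_0:\theta(y)=t\}$ lies in $[X_t,X_{t-}]$ and has measure $\Delta\Lambda_t=X_{t-}-X_t$. It therefore fills that interval up to a null set. Consequently,
\begin{equation}\label{Rtau}
R_\tau=\int_{A_0}e^{-r\theta(y)}\eta(y)dy+\sum_ie^{-rs_i}\int_0^{\zeta_i}e^{-rt}\big(f(X^i_t,c^i_t)dt+\eta(\beta_i)dD^i_t\big).
\end{equation}

The intervals $[s_i,t_i)$ with $\alpha_i<y$ cover $[\theta(y),\tau)$ up to a null set. Hence
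$$e^{-r\theta(y)}=e^{-r\tau}+\sum_{i:\,\alpha_i<y}\big(e^{-rs_i}-e^{-rt_i}\big).$$
Multiply by $u'(y)$ and integrate over $(a,x)$. Since $\theta=s_i$ on $(\alpha_i,y_i)$, $\theta(x)=0$, and $u'=\eta$ on $A_0$, we get
\begin{equation}\label{telescope}
u(x)-e^{-r\tau}u(a)=\int_{A_0}e^{-r\theta(y)}\eta(y)dy+\sum_ie^{-rs_i}\big(u(y_i)-e^{-r\zeta_i}u(\alpha_i)\big).
\end{equation}
The time $s_i$ is independent of the $i$-th piece. By \eqref{block}, the $i$-th terms of \eqref{Rtau} and \eqref{telescope} thus have the same expectation. Both series converge absolutely in $L^1$ by \eqref{sum}, and \eqref{cascade} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:main}, with $M$ given by \eqref{defM},
$$V=\cE M,$$
and $V$ is the least supersolution. From every initial state there is an optimal strategy that consists of the following three phases, of which the first two may be empty.
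\begin{itemize}
\item[(I)] Neither $L$ nor $D$ acts until the state leaves an interval $(\alpha,\beta)$.
\item[(II)] Only one of $L$ and $D$ acts until the state reaches a level determined by the exit point.
\item[(III)] The process is either stopped at once or reflected forever at two fixed barriers.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:U} and \eqref{ver}, $V\le U=\cE M$. We construct a strategy with payoff $U(x)$, beginning with its last phase.

From any $a\in I$, the payoff $G(a)$ is attained. If $G(a)=g(a)$, we stop. Otherwise we reflect at a pair of barriers that attains $G_0(a)$; see Lemmas \ref{lem:block} and \ref{lem:G}.

From any $z\in I$, the payoff $M(z)$ is attained. Suppose that $M(z)=u(z)$, where $u=\Phi^\dn(\cdot\,;a,G(a))$ and $a\le z$. If $a<z$, we first follow the strategy of Proposition \ref{prop:cascade}. From $a$ we continue with an independent strategy of payoff $G(a)=u(a)$. By \eqref{cascade}, the total payoff is $u(z)$. The other case in \eqref{defM} is the mirror image.

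Finally, let $U(x)=h^M_{\alpha,\beta}(x)$ with $\alpha\le x\le\beta$. Apply Lemma \ref{lem:block} to this harmonic function, up to the hitting time of $\{\alpha,\beta\}$. Then continue with an independent strategy of payoff $M(\alpha)$ or $M(\beta)$, according to the exit point. By \eqref{block}, the total payoff is $U(x)$.

Each concatenation takes place at one of at most two deterministic points and is realized on a product space. The result is admissible, since each phase is. Hence $V=U$. It is the least supersolution by \eqref{ver}.
\end{proof}

\begin{remark}\label{rem:follower}
The theorem includes the reflected follower problem on $[0,\ell]$, in which upward pushes are allowed only at zero, at a price $\kappa_0>\eta(0)$. Take $\kappa(x)=\kappa_0+\lambda x$ with $\lambda$ large. The value is nonincreasing in $\lambda$, so $V''\le K(1+|V'|)$ with $K$ independent of large $\lambda$. Since $V'\ge\eta$ and $V'_+(0)\le\kappa_0$, Gronwall's lemma gives $V'_-(x)\le\kappa_0+K'x$, again uniformly in $\lambda$. For $\lambda>K'$ we thus have $V'_-<\kappa$ on $(0,\ell]$. By the last statement of Lemma \ref{lem:ver}, an optimal strategy pushes up only at zero.
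\end{remark}

\subsection{Degenerate Volatility and Unbounded Data}\label{sec:deg}

Full reinsurance makes the volatility vanish, and unrestricted investment makes it unbounded. In this subsection we replace Assumption \ref{ass:main} by the following one. The interval $I$ is arbitrary, and the prices satisfy only $\eta\le\kappa$.

\begin{assumption}\label{ass:deg}
There are nonempty compact sets $C_1\subset C_2\subset\cdots$, with dense union in $C$, such that $\sigma>0$ on each $I\times C_n$. For every $c\in C$, the function $\sigma^2(\cdot,c)$ is locally Lipschitz.
\end{assumption}

An example is $\sigma(x,c)=c$, with $C=[0,1]$ or $C=[0,\infty)$. Choose nondegenerate compact intervals $I_n$ increasing to $I$. Up to a translation, the problem with state interval $I_n$, action set $C_n$ and prices $\eta$, $\kappa+1/n$ satisfies Assumption \ref{ass:main}. We mark the objects of this problem with the subscript $n$.

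\begin{theorem}\label{thm:deg}
Let Assumption \ref{ass:deg} hold. The sequences $H_n^\dn$, $-H_n^\up$, $G_n$ and $\cE_nu$ (for any $u:I\to\R$) are nondecreasing. Define $H^\dn$, $H^\up$, $G$ and $\cE u$ by their limits, which may be infinite.

If some locally Lipschitz function $u\ge G$ satisfies \eqref{incl}, then there is a least one, $M$, and $V=\cE M$. Otherwise $V\equiv+\infty$. In both cases $V=\lim_nV_n$, and the three-phase strategies of Theorem \ref{thm:main} for the $n$-th problems form a maximizing sequence.
\end{theorem}

\begin{proof}
\emph{Step 1.} Since $F_{n+1}\le F_n$, a harmonic function $u$ of problem $n+1$ is superharmonic for problem $n$. Lemma \ref{lem:comp}(ii) then gives $\cE_n\le\cE_{n+1}$. Now choose such a $u$ with $u(x)=v$ and $u'(x)=H^\dn_{n+1}(x,v)$. By Lemma \ref{lem:comp}(i) and \eqref{key}, the harmonic function $h$ of problem $n$ that is tangent to $u$ at $x$ satisfies $h'\ge u'\ge\eta$ to the right of $x$. Hence $H^\dn_n\le H^\dn_{n+1}$. Likewise $H^\up_n\ge H^\up_{n+1}$. Lemma \ref{lem:G} then gives $G_n\le G_{n+1}$, and Proposition \ref{prop:M} gives $M_n\le M_{n+1}$.

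\emph{Step 2.} The slopes of $M_n$ lie between $\eta$ and $\kappa+1$. Thus $M:=\lim M_n$ is either identically $+\infty$, or locally Lipschitz, with locally uniform convergence. Every locally Lipschitz $u\ge G$ that satisfies \eqref{incl} dominates all the $M_n$, by Proposition \ref{prop:M}.

Suppose that $M$ is finite. For $n\ge m$, the function $M_n$ satisfies \eqref{incl} on $I_m$ with $H_m^\dn$ and $H_m^\up$. The integrated form of these inequalities passes to the limit in $n$. Letting $m\to\infty$, we see that $M$ satisfies \eqref{incl}. It is therefore the least solution above $G$.

A harmonic function plus a positive constant is superharmonic. Lemma \ref{lem:comp}(ii) and Theorem \ref{thm:main} thus give, on $I_m$ and for $n\ge m$,
$$\cE_mM-\max_{I_m}(M-M_n)\le\cE_mM_n\le\cE_nM_n=V_n\le\cE M .$$
Hence $V_n\to\cE M$. If instead $M\equiv+\infty$, then $V_n\ge M_n\to\infty$.

\emph{Step 3.} Put $U=\lim V_n$. An admissible strategy of problem $n$ is admissible for the full problem, where it earns at least as much. It remains to prove $V\le U$. The slopes of $V_n$ lie between $\eta$ and $\kappa+1/n$, so we may assume that $U$ is finite everywhere. Then $U\ge g$ and $\eta\le U'\le\kappa$ a.e.

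On a compact interval $J\subset I$, we have $V_n\to U$ uniformly and $V_n'\to U'$ weakly$^*$ in $L^\infty$. For $c\in\bigcup_mC_m$ and large $n$,
$$V_n''\le\frac{2}{\sigma^2(\cdot,c)}\big(rV_n-\mu(\cdot,c)V_n'-f(\cdot,c)\big)$$
in the sense of distributions. This linear inequality passes to $U$. Hence $U$ is semiconcave on $J$, and \eqref{ae} below holds outside one null set for a countable dense set of actions. By continuity it holds for all actions. Lemma \ref{lem:ver} gives $V\le U$, since $J$ is arbitrary.
\end{proof}

\section{Counting the Barriers: A Case Study with Finitely Many Actions}\label{sec:count}

We return to Assumption \ref{ass:main}. We first bound the number of barriers for a general compact action set, and then specialize to finitely many actions.

\begin{proposition}\label{prop:reg}
The function $V$ is $C^1$ on the relatively open set $\{V>g\}$. If this set contains $0$, then $V'(0)=\kappa(0)$. If it contains $\ell$, then $V'(\ell)=\eta(\ell)$. Moreover, $V$ is harmonic on each component of the inaction region
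$$\cO:=\{x\in(0,\ell):\ V(x)>g(x),\ \eta(x)<V'(x)<\kappa(x)\}.$$
\end{proposition}

\begin{proof}
We use the following observation twice. Suppose that we replace $V$, on a subinterval, by a harmonic function $h\le V$ that agrees with $V$ at those endpoints which lie in $(0,\ell)$. At the junctions the derivative can only jump downwards, so the result is superharmonic. If also $h\ge g$ and $\eta\le h'\le\kappa$ on the subinterval, then $h=V$ there, because $V$ is the least supersolution.

Set $V'_-(0):=\kappa(0)$ and $V'_+(\ell):=\eta(\ell)$, so that $\eta\le V'_+\le V'_-\le\kappa$ on $I$. Suppose that $V(x)>g(x)$ and $V'_+(x)<p<V'_-(x)$. Let $h_\varepsilon$ be harmonic, with value $V(x)-\varepsilon$ and slope $p$ at $x$. Choose a small closed interval $J$ that is a neighborhood of $x$ in $I$. On $J$ we have $h_0>g$ and $\eta<h_0'<\kappa$, and $h_0>V$ except at $x$. For small $\varepsilon>0$ the first two properties persist, and $h_\varepsilon>V$ at the endpoints of $J$ other than $x$. The observation, applied to the component of $\{h_\varepsilon<V\}$ that contains $x$, gives a contradiction. Hence $V'_+=V'_-$ on $\{V>g\}$, which proves the first three assertions.

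Let $x\in\cO$ and $h=h^V_{x-\varepsilon,x+\varepsilon}$. By Lemma \ref{lem:comp}(ii), $h\le V$ on $[x-\varepsilon,x+\varepsilon]$. By the mean value theorem and the linear growth of $F$, the pair $(h,h')$ is uniformly close to $(V(x),V'(x))$ on this interval when $\varepsilon$ is small. The observation gives $h=V$ there.
\end{proof}

Let $(a,b)$ be a component of $\cO$. We call $b$ an \emph{upper barrier} if $V'_-(b)=\eta(b)$, and $a$ a \emph{lower barrier} if $V'_+(a)=\kappa(a)$. These are the endpoints at which the binding constraint corresponds to a push back into the component.

The \emph{number of peaks} $n(\gamma)\in\{1,2,\dots,\infty\}$ of a function $\gamma$ on $I$ is the supremum of the integers $m$ for which there are points
$$y_1<z_1<y_2<\dots<z_{m-1}<y_m\qquad\text{with}\qquad\gamma(z_j)<\gamma(y_j)\wedge\gamma(y_{j+1}).$$
Thus $n(\gamma)=1$ exactly when $\gamma$ is quasi-concave. For $C^1$ prices, let $\gamma^\dn$ and $\gamma^\up$ be the functions defined in the introduction, and put $n^\dn=n(\gamma^\dn)$ and $n^\up=n(\gamma^\up)$.

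\begin{theorem}\label{thm:count}
Let Assumption \ref{ass:main} hold, and let $\eta,\kappa\in C^1(I)$.
\begin{itemize}
\item[(i)] There are at most $n^\dn$ upper barriers and at most $n^\up$ lower barriers.
\item[(ii)] If $g\equiv-\infty$, then $\cO$ has at least one and at most $n^\dn+n^\up-1$ components.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By symmetry it suffices to count upper barriers. Put $N(x)=\int_0^x\eta$ and $W=V-N$, so that $W$ is nondecreasing. By \eqref{signF}, for every constant $k$,
\begin{equation}\label{index}
\eta'(x)\le F\big(x,N(x)+k,\eta(x)\big)\quad\Longleftrightarrow\quad\gamma^\dn(x)\le k .
\end{equation}
Let $(a,b)$ be a component of $\cO$ whose right endpoint is an upper barrier.

First, if $b<\ell$, then $\gamma^\dn(b)\le W(b)$. Indeed, $\eta\le V'_+\le V'_-$ gives $V'_+(b)=\eta(b)$. For $y>b$ we therefore have
$$\eta(y)-\eta(b)\le V'_-(y)-V'_+(b)\le\int_b^yF(z,V(z),V'(z))dz .$$
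Divide by $y-b$, let $y\dn b$, and use \eqref{index}.

Second, there is $y\in(a,b)$ with $\gamma^\dn(y)>W(b)$. Otherwise $N+W(b)$ is superharmonic on $[a,b]$, by \eqref{index}. At $b$ it is tangent to $V$, which is harmonic on $[a,b]$. The mirror image of Lemma \ref{lem:comp}(i) then gives $W\ge W(b)$ on $[a,b]$. This is impossible, since $W'>0$ on $(a,b)$.

Now let $b_1<\dots<b_m$ be upper barriers, and let $y_j$ be the points just found. Then $y_1<b_1<y_2<\dots<y_m$, and for $j<m$,
$$\gamma^\dn(b_j)\le W(b_j)<\gamma^\dn(y_j),\qquad\gamma^\dn(b_j)\le W(b_{j+1})<\gamma^\dn(y_{j+1}).$$
Hence $m\le n^\dn$.

(ii) By Proposition \ref{prop:reg}, the function $(V'-\eta)/(\kappa-\eta)$ is continuous, with values in $[0,1]$. It equals $1$ at $0$ and $0$ at $\ell$, and $\cO$ is the set where it lies in $(0,1)$. By uniform continuity it crosses $[0,1]$ finitely often, and it does so once more downwards than upwards. A component with a downward crossing has two barriers, one with an upward crossing has none, and every other component has exactly one. The number of components is therefore the number of barriers minus one, and it is positive.
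\end{proof}

\begin{corollary}\label{cor:k}
In the setting of Theorem \ref{thm:count}, let $g\equiv-\infty$.
\begin{itemize}
\item[(i)] If $\gamma^\dn$ and $\gamma^\up$ are quasi-concave, there are $a<b$ such that the following strategy is optimal from every initial state: move to the nearest point of $[a,b]$, reflect at $a$ and $b$, and use the feedback $c_h$ with $h=v_{a,b}$.
\item[(ii)] Let $C$ have $k$ elements. Suppose that the functions $\gamma^\dn$ and $\gamma^\up$ formed with any single action are quasi-concave. Then there are at most $k$ upper barriers, $k$ lower barriers, and $2k-1$ components of $\cO$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Here $\cO$ is a single interval $(a,b)$. By Proposition \ref{prop:reg}, $V'=\kappa$ on $[0,a]$, $V'=\eta$ on $[b,\ell]$, and $V=v_{a,b}$ on $[a,b]$. By Lemma \ref{lem:block}, this is the payoff of the stated strategy.

(ii) It suffices to show that a maximum $\gamma$ of $k$ quasi-concave functions has at most $k$ peaks. Take points as in the definition of $n(\gamma)$, with $m>k$. One of the $k$ functions attains the maximum at two points $y_i<y_j$. Among $z_i,\dots,z_{j-1}$, choose the point $z$ at which $\gamma$ is smallest. That function is strictly smaller at $z$ than at both $y_i$ and $y_j$, which contradicts its quasi-concavity.
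\end{proof}

For dividends with capital injections, take constant prices $0<\eta<\kappa$ and $f=0$. Then $\gamma^\dn$ and $\gamma^\up$ are positive multiples of
$$\max_{c\in C}\mu(x,c)-rx .$$
Under Assumption \ref{ass:main} and without stopping, quasi-concavity of this one function makes a pair of barriers optimal. No further condition on the controlled volatility is needed, and $V$ is not required to be concave.

\begin{proposition}\label{prop:sharp}
The bounds of Theorem \ref{thm:count} are attained for all finite $n^\dn,n^\up\ge1$. The bounds of Corollary \ref{cor:k}(ii) are attained for every $k\ge1$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Take $r=1$, $\mu=0$, $\sigma^2=2\varepsilon$, $\eta=-1$, $\kappa=1$ and $g\equiv-\infty$. Write $\bar f=\max_cf(\cdot,c)$, so that $\gamma^\dn(x)=\bar f(x)+x$ and $\gamma^\up(x)=\bar f(x)-x$. Let $V_\varepsilon$ be the value function, and let $V_0$ be the least $1$-Lipschitz majorant of $\bar f$.

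We claim that $V_\varepsilon\to V_0$ uniformly as $\varepsilon\dn0$. For $\delta>0$, take a smooth $1$-Lipschitz function between $V_0+\delta$ and $V_0+2\delta$. It is a supersolution for small $\varepsilon$, and hence it dominates $V_\varepsilon$. Conversely, $\varepsilon V_\varepsilon''\le V_\varepsilon-\bar f$ gives $\int_y^z(V_\varepsilon-\bar f)\ge-2\varepsilon$ for $y<z$. Thus the family is relatively compact as $\varepsilon\dn0$, and each limit point is a $1$-Lipschitz majorant of $\bar f$. The claim follows.

Let $J$ be a nondegenerate closed interval, and let $\varepsilon$ be small. If $V_0$ is constant on $J$, then $J$ meets $\cO$, by the mean value theorem. If $V_0>\bar f$ and $V_0'=1$ on $J$, then $V_\varepsilon'=1$ somewhere in $J$. Indeed, $V'_\varepsilon>0$ at some point of the left half of $J$. From there on, and as long as $V_\varepsilon'<1$, we have $V_\varepsilon''=(V_\varepsilon-\bar f)/\varepsilon$, which tends to infinity uniformly on $J$. The mirror statement holds for slope $-1$.

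\emph{Step 2.} Take one action, and let $f$ be piecewise linear with successive slopes
$$2,0,2,\dots,2,0,-2,0,\dots,0,-2 .$$
Use $n^\up$ pieces of slope $2$ and $n^\dn$ pieces of slope $-2$, each of length one, and flat pieces of length two. Then $\gamma^\up$ and $\gamma^\dn$ have $n^\up$ and $n^\dn$ peaks. In the interior of each sloped piece, $V_0>f$ and $|V_0'|=1$. Each flat piece contains a unit interval on which $V_0$ is constant. By Step 1, for small $\varepsilon$ the set $\cO$ has at least $n^\up+n^\dn-1$ components.

\emph{Step 3.} Take $C=\{1,\dots,k\}$, $I=[0,2k]$ and $f(x,c)=-2|x-2c+1|$. Each $f(\cdot,c)$ is concave, so Corollary \ref{cor:k}(ii) applies. If $d$ denotes the distance to the odd integers, then $\bar f=-2d$ and $V_0=-d$. By Step 1, $V'_\varepsilon$ takes the values $1$ and $-1$ alternately at $2k$ points. Hence $\cO$ has at least $2k-1$ components.

In both examples the bounds on barriers are attained as well, since the number of barriers exceeds the number of components by one.
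\end{proof}

\appendix
\section{}

\begin{lemma}\label{lem:ver}
Let Assumption \ref{ass:main} or Assumption \ref{ass:deg} hold, and let $J\subset I$ be a nondegenerate compact interval. Let $u:J\to\R$ be Lipschitz and semiconcave, with $u\ge g$ and $\eta\le u'\le\kappa$ a.e. Write $u''$ for the density of the absolutely continuous part of its second derivative. Suppose that, for a.e.\ $y\in J$,
\begin{equation}\label{ae}
\tfrac12\sigma^2(y,c)u''(y)+\mu(y,c)u'(y)-ru(y)+f(y,c)\le0\qquad\text{for all }c\in C .
\end{equation}
Then every admissible strategy from $x\in J$ whose state stays in $J$ has payoff at most $u(x)$. If the payoff equals $u(x)$, then $\int_0^\tau e^{-rt}(\kappa-u'_-)(X_t)\circ dL_t=0$ a.s., where $u'_-:=u'_+$ at the left endpoint of $J$.
\end{lemma}

\begin{proof}
Extend $u$ affinely outside $J$, without creating kinks. Then $\eta\le u'_-\le\kappa$ everywhere on $J$. Let $Z\subset J$ be a Borel null set outside which $u$ is differentiable and \eqref{ae} holds, and set $u''=0$ on $Z$. Let $Q(y,c)$ be the left-hand side of \eqref{ae}, with $u'_-$ in place of $u'$.

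We first show that $Q(y,c)\le0$ whenever $\sigma(y,c)=0$. This case arises only under Assumption \ref{ass:deg}, and then $\sigma^2(z,c)\le K|z-y|$ on $J$. Since $u''$ is integrable, there are points $z_n\up y$ outside $Z$ with $\sigma^2(z_n,c)u''(z_n)\to0$. If $y$ is the left endpoint of $J$, take $z_n\dn y$ instead. Passing to the limit in \eqref{ae} gives $Q(y,c)\le0$.

Now fix a strategy. By the occupation times formula, $\int_0^\tau\mathbf 1_Z(X_t)\sigma^2(X_t,c_t)dt=0$. Hence, almost surely, $Q(X_t,c_t)\le0$ for a.e.\ $t<\tau$. Apply the Meyer--It\^o formula for differences of convex functions, together with the occupation times formula \cite[Chapter IV, Theorem 70 and its corollaries]{Protter}. For finite $t\le\tau$ this gives
\begin{align*}
R_t+e^{-rt}u(X_t)={}&u(x)+\int_0^te^{-rs}\sigma(X_s,c_s)u'_-(X_s)dB_s+\int_0^te^{-rs}Q(X_s,c_s)ds-S_t\\
&-\int_0^te^{-rs}(u'_--\eta)(X_s)\circ dD_s-\int_0^te^{-rs}(\kappa-u'_-)(X_s)\circ dL_s .
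\end{align*}
Here $S$ is nondecreasing, with $S_0=0$. It arises from integrating the local times of $X$ against the singular part of the second derivative of $u$, which is nonpositive. Every term after the stochastic integral is thus nonpositive and nonincreasing.

By \eqref{adm} and the boundedness of $u$, $\eta$ and $\kappa$ on $J$, the left-hand side is dominated by an integrable random variable. Localize the stochastic integral, take expectations, and let $t\to\infty$. We obtain
$$\E\big[R_\tau+e^{-r\tau}u(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big]\le u(x)-\E\int_0^\tau e^{-rs}(\kappa-u'_-)(X_s)\circ dL_s .$$
Since $u\ge g$, both claims follow.
\end{proof}

\end{document}
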